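# Convergence of Actions and Prices in Games with Coupled Constraints under Variational Stability on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study concave games with shared affine constraints, played by mirror ascent learners who react to the prices of a coordinator. Tampubolon and Boche obtained convergence of actions and prices under a stability condition on the Lagrangian operator. We show that this condition fails whenever a shared constraint is active at equilibrium. We then give a price rule for which variational stability on the feasible set alone suffices. If the gradients are Lipschitz, the last iterates of actions and prices converge almost surely to the set of equilibria and their multipliers. The game may be non-monotone, the constraints may bind, and the feedback may be noisy. The coordinator observes only the loads and knows no constant of the game. The Lipschitz condition is sharp: for every Hölder exponent below one, there is a stable game in which no bounded price sequence leads the learners to equilibrium.

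## I. Introduction

Selfish agents compete for limited resources in many technical systems, from communication networks [1] to the charging of electric vehicles [2]. An agent in such a system rarely sees what the others do, so she has to learn from her own feedback. Online mirror ascent is the standard model of this behavior. Since it ignores shared capacities, a coordinator has to supply prices. Ideally the actions then approach a generalized Nash equilibrium, and the prices approach its Lagrange multipliers.

Tampubolon and Boche [3] state such a result for their algorithm MAAL. They assume that the extended operator on action–price pairs has a variationally stable set. This turns out to force every shared constraint to be slack at equilibrium (Proposition 2). The natural hypothesis is weaker: the game itself should be variationally stable on its feasible set $\mathcal Q$. The difficulty is that this hypothesis says nothing about infeasible profiles, and the agents cannot project onto $\mathcal Q$.

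In this work we determine what prices achieve under the weaker hypothesis. The agents keep the update of [3], and only the price rule changes.

- For Lipschitz gradients, actions and prices both converge (Theorem 7). The theorem also covers, without Lipschitz continuity, all games treated in [3].
- For merely continuous gradients, unbounded prices still make the actions converge (Proposition 8).
- For Hölder gradients of any exponent below one, unbounded prices may be unavoidable, even for a coordinator who knows the whole game (Theorem 9).

#### Relation to Prior Works

The closest works are [3] and its sequel [4], which adds noise and convex constraints but keeps the price recursion. That recursion can be unstable under our hypothesis (Remark 1). Both papers build on Mertikopoulos and Zhou [5], who treat variationally stable games without shared constraints. Our use of the Fenchel coupling also comes from [5].

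Other methods for shared constraints assume strong monotonicity [6], monotonicity [7], [8], or quadratic costs with linear equality constraints [9]. The results for merely monotone games redesign the agents' updates and are not comparable with ours. We know of no earlier result that gives convergent prices under stability on $\mathcal Q$ alone, or that identifies the regularity needed for this.

A surcharge that depends on the sign of the violation and grows with its accumulated size goes back to the sharp augmented Lagrangian [10] and to Gasimov's method [11]. Our task is to make the surcharge vanish without losing stability. Deriving exact penalties from error bounds is classical [12], [13], and Proposition 3 is a two-sided local version. Proposition 1 adapts a theorem of Pauwels [14] on Legendre functions. Proposition 8 combines [5] with the familiar device of a growing penalty [15].

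#### Basic Notations

For a vector $u$, the componentwise positive and negative parts are $u^+$ and $u^-$, so $u=u^+-u^-$. The all-ones vector is $\mathbf 1$. We fix a norm $\|\cdot\|$ on the joint action space, with dual $\|\cdot\|_*$. A sequence converges to a set if its distance from the set tends to zero.

## II. Model Descriptions

Each of $N$ players chooses $x^{(i)}$ from a compact convex set $\mathcal X_i\subset\mathbb R^{D_i}$ and receives $u_i(x)$, where $x\in\mathcal X=\prod_i\mathcal X_i$. There are $M$ shared constraints, and we write
$$g(x)=Ax-b,\qquad \mathcal Q=\{x\in\mathcal X: g(x)\le 0\}.$$

**Assumption 1.** Each $u_i$ is concave in $x^{(i)}$, and $v=(\nabla_{x^{(i)}}u_i)_i$ is continuous on $\mathcal X$. Some $\bar x\in\mathcal X$ satisfies $g(\bar x)<0$.

#### Mirror Map and Fenchel Coupling

Player $i$ has a continuous, strongly convex regularizer $\psi_i$ on $\mathcal X_i$. The sum $\psi=\sum_i\psi_i$ is $K$-strongly convex for some $K>0$, and we set $\psi=\infty$ outside $\mathcal X$. With $\psi^*$ its convex conjugate, the mirror map and the Fenchel coupling are
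$$\Phi(y)=\arg\max_{x\in\mathcal X}\{\langle y,x\rangle-\psi(x)\},\qquad F(p,y)=\psi(p)+\psi^*(y)-\langle y,p\rangle .$$
We use the following standard facts [5]. The map $\Phi$ is $1/K$-Lipschitz, $x=\Phi(y)$ is equivalent to $y\in\partial\psi(x)$, and
$$
\begin{aligned}
F(p,y)&\ge \tfrac K2\|\Phi(y)-p\|^2,\\
F(p,y')&\le F(p,y)+\langle y'-y,\Phi(y)-p\rangle+\tfrac1{2K}\|y'-y\|_*^2 .
\end{aligned}\tag{1}
$$
The convergence theorem of [3] assumes *reciprocity*: $\Phi(y_n)\to p$ implies $F(p,y_n)\to0$. This is a condition on the action sets alone.

**Proposition 1.** *Reciprocity holds if and only if $\mathcal X$ is a polytope.*

*Proof.* Let $\mathcal X$ be a polytope and $x_n=\Phi(y_n)\to p$. Then $2x_n-p\in\mathcal X$ for large $n$. As $y_n\in\partial\psi(x_n)$,
$$F(p,y_n)=\psi(p)-\psi(x_n)+\langle y_n,x_n-p\rangle\le\psi(p)+\psi(2x_n-p)-2\psi(x_n)\to0 .$$
Now let $\mathcal X$ not be a polytope. By Straszewicz's theorem it is the closed convex hull of its exposed points, so there are infinitely many of them. Choose exposed points $p_n\to p$ with $p_n\ne p$, and exposing vectors $w_n$. As $R\to\infty$ we have $\Phi(Rw_n)\to p_n$ and
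$$F(p,Rw_n)\ge\psi(p)-\psi(p_n)+R\langle w_n,p_n-p\rangle\to\infty .$$
Sufficiently large multiples $y_n$ of $w_n$ therefore violate reciprocity. ∎

Accordingly, the next assumption is equivalent to the reciprocity assumption of [3].

**Assumption 2.** $\mathcal X$ is a polytope.

#### Algorithm

Starting from arbitrary scores $Y_0$, the players respond to prices $\lambda_t\ge0$ by
$$X_t=\Phi(Y_t),\qquad Y_{t+1}=Y_t+\gamma_t\big(v(X_t)+U_t-A^{T}\lambda_t\big).\tag{2}$$
Each player needs only her own feedback and her own columns of $A$.

**Assumption 3.** The steps satisfy $\gamma_t>0$, $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. Either $U_t=0$ for all $t$, or $(U_t)$ is a martingale difference sequence with $\sup_t\mathbb E\|U_t\|_*^2<\infty$ and $\sum_t\gamma_t^2<\infty$.

Put $g_t=g(X_t)$, $\tau_t=\sum_{r<t}\gamma_r$ and $\bar\lambda_t=\tau_t^{-1}\sum_{r<t}\gamma_r\lambda_r$. The coordinator keeps a base price $\mu$ and two counters $\xi,\eta$, all in $\mathbb R^M_{\ge0}$.

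**Algorithm 1 (mirror ascent with two-level prices).**

*Require:* checkpoints $0=t_0<t_1<\cdots$, positive nondecreasing caps $R_k\to\infty$, and tolerances $\epsilon_m\in(0,\infty]$. Start with $\mu=\xi=\eta=0$ and $m=1$.

In each round $t$ of the *block* $I_k=\{t_k,\dots,t_{k+1}-1\}$:

1. The players play $X_t$, and the coordinator reads $g_t$.
2. The coordinator sets $\xi\leftarrow\xi+\gamma_tg_t^+$ and $\eta\leftarrow\eta+\gamma_tg_t^-$. Call the new values $\xi_t,\eta_t$.
3. It broadcasts
$$\lambda_{t,j}=\begin{cases}\min\{\mu_j+\sqrt{\xi_{t,j}},\,R_k\}&\text{if }g_{t,j}>0,\\ (\mu_j-\sqrt{\eta_{t,j}})^+&\text{if }g_{t,j}\le0.\end{cases}$$
4. The players update their scores by (2).

At the end of the block the coordinator computes
$$e_k=\sum_{t\in I_k}\gamma_t\big(\|g_t^+\|_1+\langle\lambda_t,g_t^-\rangle\big).$$
If $e_k\le\epsilon_m$, it *restarts*: $\mu\leftarrow\bar\lambda_{t_{k+1}}$, $\xi\leftarrow0$, $\eta\leftarrow0$, $m\leftarrow m+1$.

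The restarts divide the rounds into *phases*. By induction, all entries of $\mu$ and $\lambda_t$ lie in $[0,R_k]$ during block $k$.

Let $\ell_k=\sum_{t\in I_k}\gamma_t$ and $\Gamma_k=\sum_{t\in I_k}\gamma_t^2$. We consider two schedules.

- **(A)** $\epsilon_m=1/m$, $\;R_k\tau_{t_k}=o(\ell_k)$, and $\sum_kR_k^2\Gamma_k<\infty$.
- **(B)** $\epsilon_m=\infty$, $\;R_k^3=o(\ell_k)$, and $R_k^2\Gamma_k\to0$.

Both can be built from the step sizes alone. Schedule (A) exists whenever $\sum_t\gamma_t^2<\infty$: take $R_k=k+1$, and take $t_{k+1}$ so large that $\ell_k\ge R_k^2\tau_{t_k}$ and $\sum_{t\ge t_{k+1}}\gamma_t^2\le2^{-k}$. Schedule (B) always exists: take $R_k=(\sup_{t\ge t_k}\gamma_t)^{-1/8}$, and end the block as soon as $\ell_k\ge R_k^4$.

## III. Variational Description of Equilibria

### A. Variational Stability and Multipliers

Let $V$ be a continuous field on a closed convex set $\mathcal Z$. We write $\mathrm{SOL}(\mathcal Z,V)$ for the set of $p\in\mathcal Z$ with $\langle V(p),z-p\rangle\le0$ for all $z\in\mathcal Z$. As in [3], [5], a closed set $\mathrm{VS}(\mathcal Z,V)\subset\mathcal Z$ is *variationally stable* if each of its points $p$ satisfies
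$$\langle V(z),z-p\rangle\le0\quad\text{for all }z\in\mathcal Z,$$
with equality exactly when $z\in\mathrm{VS}(\mathcal Z,V)$.

A nonempty stable set equals $\mathrm{SOL}(\mathcal Z,V)$. Indeed, letting $z$ tend to $p$ along segments shows that $p$ is a solution. Conversely, a solution $z$ has $\langle V(z),z-p\rangle\ge0$, which forces equality.

Let $\tilde v(x,\lambda)=(v(x)-A^T\lambda,\,g(x))$ and $\mathcal K=\mathrm{SOL}(\mathcal X\times\mathbb R^M_{\ge0},\tilde v)$. Thus $(x^*,\lambda^*)\in\mathcal K$ means that $x^*\in\mathcal Q$, $\lambda^*\ge0$, and
$$\langle\lambda^*,g(x^*)\rangle=0,\qquad \langle v(x^*)-A^T\lambda^*,x-x^*\rangle\le0\quad\text{for all }x\in\mathcal X.\tag{3}$$
Taking $x=\bar x$ bounds $\lambda^*$, so $\mathcal K$ is compact. By the KKT theorem, the first components of $\mathcal K$ form $\mathrm{SOL}(\mathcal Q,v)$, and these points are generalized Nash equilibria [3], [13].

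### B. Scope of the Extended Stability Condition

**Proposition 2.** *Suppose $\mathrm{VS}(\mathcal X\times\mathbb R^M_{\ge0},\tilde v)\neq\emptyset$. Then $S=\mathrm{VS}(\mathcal Q,v)$ is nonempty and $\mathcal K=S\times\{0\}$. Moreover, $g(x^*)<0$ and $\langle v(x),x-x^*\rangle\le0$ for all $x^*\in S$ and $x\in\mathcal X$.*

*Proof.* The stable set of $\tilde v$ is $\mathcal K$. For $(x^*,\lambda^*)\in\mathcal K$, the stability inequality at $(x,\lambda)$ reads
$$\langle v(x),x-x^*\rangle+\langle\lambda,g(x^*)\rangle-\langle\lambda^*,g(x)\rangle\le0 .$$
Suppose $g_j(x^*)=0$. Then equality holds for $x=x^*$ and every $\lambda$ obtained by increasing the $j$th entry of $\lambda^*$. All these pairs lie in $\mathcal K$, contradicting compactness. Hence $g(x^*)<0$ and $\lambda^*=0$. The remaining claims follow by setting $\lambda=0$ in the inequality and in its equality case. ∎

**Remark 1.** The price recursion of MAAL is $\lambda_{t+1}=(\lambda_t+\gamma_t(g_t-\theta_t\lambda_t))^+$. It can be unstable when only $\mathrm{VS}(\mathcal Q,v)\ne\emptyset$ is assumed. Take two players with $\mathcal X=[-\frac12,\frac12]^2$, $\psi_i=x_i^2/2$, $v=(1-x_2,1-x_1)$ and $g(x)=x$. Then $\mathrm{VS}(\mathcal Q,v)=\{0\}$, with multiplier $(1,1)$.

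Suppose MAAL converges to this pair, with exact feedback and $\gamma_t,\theta_t\to0$. Then $d_t=(X_{t,1}-X_{t,2},\,\lambda_{t,1}-\lambda_{t,2})$ eventually satisfies
$$d_{t+1}=(I+\gamma_tJ+o(\gamma_t))d_t,\qquad J=\begin{pmatrix}1&-1\\1&0\end{pmatrix}.$$
The eigenvalues of $J$ are $(1\pm i\sqrt3)/2$, so a suitable norm of $d_t$ is eventually nondecreasing. Hence only trajectories that become exactly symmetric in finite time can converge.

### C. A Two-Level Price Inequality

From now on $S=\mathrm{VS}(\mathcal Q,v)$ is nonempty. Near an equilibrium, a small surcharge on overload and a small discount on spare capacity compensate for the lack of monotonicity.

**Proposition 3.** *Let Assumptions 1 and 2 hold, together with at least one of the following:*

- *(i) $v$ is Lipschitz on $\mathcal X$;*
- *(ii) $v$ is monotone, that is, $\langle v(x)-v(x'),x-x'\rangle\le0$ on $\mathcal X$;*
- *(iii) $\mathrm{VS}(\mathcal X\times\mathbb R^M_{\ge0},\tilde v)\ne\emptyset$.*

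*Then there is $C_0\ge0$ such that, for all $(x^*,\lambda^*)\in\mathcal K$, $x\in\mathcal X$ and $c\ge C_0\|x-x^*\|$,*
$$\langle v(x),x-x^*\rangle\le\langle\lambda^*+c\mathbf 1,\,g(x)^+\rangle-\langle(\lambda^*-c\mathbf 1)^+,\,g(x)^-\rangle.\tag{4}$$

*Proof.* The right side is at least $\langle\lambda^*,g(x)\rangle$. So $C_0=0$ works in case (ii) by (3), and in case (iii) by Proposition 2.

Let $v$ be $L$-Lipschitz, and write $\mathcal X=\{z:Gz\le d\}$. By (3), $v(x^*)=A^T\lambda^*+G^T\nu$ with $\nu\ge0$ supported on the rows active at $x^*$. Let $\mathcal J=\{j:\lambda_j^*>c\}$, and consider the following linear system in $z$:
$$
\begin{aligned}
&z\in\mathcal Q, && (Gz)_i\ge(Gx)_i\quad\text{if }\nu_i>0,\\
&g_j(z)\ge0\quad\text{if }j\in\mathcal J,\qquad && g_j(z)\ge-g_j(x)^-\quad\text{if }0<\lambda_j^*\le c.
\end{aligned}
$$
The point $x^*$ solves it. The total violation at $z=x$ is
$$e=\|g(x)^+\|_1+\sum_{j\in\mathcal J}g_j(x)^- .$$
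Hoffman's theorem [12] bounds the distance from a point to the solution set of a consistent linear inequality system by $H$ times its total violation, where $H$ depends only on the coefficient matrix. Only finitely many matrices occur here, so one $H$ serves for all.

A solution $z$ nearest to $x$ therefore satisfies $\|x-z\|\le He$. It also satisfies $\|x-z\|\le\|x-x^*\|$, and hence $\|z-x^*\|\le2\|x-x^*\|$. The system gives
$$\langle v(x^*),x-z\rangle\le\langle\lambda^*,g(x)-g(z)\rangle\le\langle\lambda^*,g(x)^+\rangle-\sum_{j\in\mathcal J}\lambda_j^*g_j(x)^- .$$
Now decompose
$$
\begin{aligned}
\langle v(x),x-x^*\rangle={}&\langle v(z),z-x^*\rangle+\langle v(x^*),x-z\rangle\\
&+\langle v(x)-v(z),x-x^*\rangle+\langle v(z)-v(x^*),x-z\rangle .
\end{aligned}
$$
The first term is nonpositive, since $z\in\mathcal Q$ and $x^*\in S$. The last two total at most $3LH\|x-x^*\|e$. This proves (4) with $C_0=3LH$. ∎

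When (4) holds, put $C_1=1+C_0\operatorname{diam}\mathcal X+\max_{\mathcal K}\|\lambda^*\|_\infty$ and
$$W(x,p)=C_1\|g(x)^+\|_1-\langle v(x),x-p\rangle,\qquad x\in\mathcal X,\ p\in S.$$
The function $W$ is continuous, and (4) gives $W(x,p)\ge\|g(x)^+\|_1$. By stability, $W(x,p)=0$ only if $x\in S$. By compactness, $W(x_n,p_n)\to0$ implies $x_n\to S$.

## IV. Bounds for the Primal-Dual Iterate via Fenchel Coupling

Under Assumption 3, the series $\sum\gamma_tU_t$, $\sum\gamma_t\langle U_t,X_t\rangle$ and $\sum\gamma_t^2\|U_t\|_*^2$ converge almost surely. The first two are $L^2$-bounded martingales, and the third has finite mean. We fix a sample path on which all three converge. The remaining arguments are deterministic.

Summing (1) along (2) gives, for $p\in\mathcal X$ and $s\le t$,
$$F(p,Y_t)\le F(p,Y_s)+\sum_{r=s}^{t-1}\gamma_r\big[\langle v(X_r),X_r-p\rangle-\langle\lambda_r,g_r-g(p)\rangle\big]+\mathcal E(s,t),\tag{5}$$
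where
$$\mathcal E(s,t)=\max_{x\in\mathcal X}\Big|\sum_{r=s}^{t-1}\gamma_r\langle U_r,X_r-x\rangle\Big|+\frac1{2K}\sum_{r=s}^{t-1}\|Y_{r+1}-Y_r\|_*^2 .$$
Apart from the noise terms, block $k$ contributes $O(R_k^2\Gamma_k)$ to $\mathcal E$. These contributions are summable under (A). Under (B) they tend to zero, and each phase is one block. In both cases,
$$\mathcal E(s,t)\to0\ \text{ as }s\to\infty,\quad\text{uniformly over intervals }[s,t)\text{ within a phase.}\tag{6}$$

Let $[s,t)$ lie within a phase and let $\chi$ be nonincreasing. Since $\xi_{r,j}\ge\sum_{i=s}^{r}\gamma_ig_{i,j}^+$, comparison with a Riemann sum gives
$$\sum_{r=s}^{t-1}\gamma_r\chi(\xi_{r,j})g_{r,j}^+\le\int_0^{\Xi}\chi(u)\,du,\qquad \Xi=\sum_{r=s}^{t-1}\gamma_rg^+_{r,j}.\tag{7}$$
The same holds with $\eta,g^-$ in place of $\xi,g^+$.

In the three lemmas below, Assumptions 1–3 and (4) are in force. The first is a global bound.

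**Lemma 4.** *For $p\in S$ define*
$$\Delta=F(p,Y_t)-F(p,Y_s)+\sum_{r=s}^{t-1}\gamma_r\big[W(X_r,p)-\langle\lambda_r,g(p)\rangle\big].$$

*(a) If $[s,t)\subset I_k$, then $\Delta\le C_1e_k+\mathcal E(s,t)$.*

*(b) If $[s,t)$ lies within a phase, $s\in I_k$ and $R_k\ge C_1$, then $\Delta\le MR_k^3+\mathcal E(s,t)$ and $\sum_{r=s}^{t-1}\gamma_r\langle\lambda_r,g_r^-\rangle\le MR_k^3$.*

Note that $W(X_r,p)$ and $-\langle\lambda_r,g(p)\rangle$ are both nonnegative.

*Proof.* By (5),
$$\Delta\le\sum_{r=s}^{t-1}\gamma_r\big[\langle C_1\mathbf 1-\lambda_r,g_r^+\rangle+\langle\lambda_r,g_r^-\rangle\big]+\mathcal E(s,t).$$
This gives (a), because $C_1\ge1$. For (b), let $\chi(u)=(R_k-\sqrt u)^+$, whose integral over $[0,\infty)$ is $R_k^3/3$. If $g_{r,j}>0$, then $C_1-\lambda_{r,j}\le\chi(\xi_{r,j})$. If $g_{r,j}<0$, then $\lambda_{r,j}\le\chi(\eta_{r,j})$, since $\mu_j\le R_k$ throughout the phase. Now apply (7). ∎

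The next lemma explains the square root in the price rule. A deviation of size $\varepsilon$ calls for a price correction of order $\varepsilon$. This correction is in place once a counter reaches order $\varepsilon^2$. Until then the Fenchel coupling gains only $O(\varepsilon^3)$, which is too little to produce the deviation.

**Lemma 5.** *Let $(x^*,\lambda^*)\in\mathcal K$. Let $[s_n,s_n')$ be finite intervals, each within a phase. Suppose that $s_n\to\infty$, that $X_{s_n}\to x^*$, and that the base prices of these phases tend to $\lambda^*$. Then*
$$\max_{s_n\le t\le s_n'}\|X_t-x^*\|\to0 .$$
*If each $s_n$ is the first round of its phase, then also $\max_{s_n\le t<s_n'}\|\lambda_t-\lambda^*\|_\infty\to0$.*

*Proof.* Put $c=(C_0+1)\varepsilon$. Take $\varepsilon>0$ so small that $6Mc^3<K\varepsilon^2/2$, and that $2c\le\lambda_j^*$ whenever $\lambda_j^*>0$. For large $n$ we have $\|\mu-\lambda^*\|_\infty\le c$, and the caps exceed $\|\lambda^*\|_\infty+2c$.

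Let $\chi(u)=\max\{2c-\sqrt u,\,-c\}$. The price rule gives
$$
\begin{aligned}
\lambda_j^*+c-\lambda_{r,j}&\le\chi(\xi_{r,j}) &&\text{if }g_{r,j}>0,\\
\lambda_{r,j}-(\lambda_j^*-c)&\le\chi(\eta_{r,j}) &&\text{if }g_{r,j}<0,\ \lambda_j^*>0,\\
\lambda_{r,j}&\le\chi(\eta_{r,j})^+ &&\text{if }g_{r,j}<0,\ \lambda_j^*=0.
\end{aligned}
$$
Suppose $\|X_r-x^*\|\le\varepsilon$. By (4) and $g(x^*)\le0$, the bracket in (5) with $p=x^*$ is at most
$$\sum_j\chi(\xi_{r,j})g_{r,j}^++\sum_{\lambda_j^*>0}\chi(\eta_{r,j})g_{r,j}^-+\sum_{\lambda_j^*=0}\chi(\eta_{r,j})^+g_{r,j}^-.\tag{8}$$
There are $2M$ terms. By (7), each contributes at most $\int_0^\infty\chi^+=8c^3/3\le3c^3$ to the sum in (5). Also $F(x^*,Y_{s_n})\to0$ by reciprocity. Hence, if $X_{s_n},\dots,X_{t-1}$ are within $\varepsilon$ of $x^*$ and $t\le s_n'$, then
$$\tfrac K2\|X_t-x^*\|^2\le F(x^*,Y_t)\le6Mc^3+o(1)<\tfrac K2\varepsilon^2 .$$
The $o(1)$ is uniform in $t$ by (6). Induction on $t$ proves the first claim, since $\varepsilon$ can be arbitrarily small.

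Now let $s_n$ open its phase. Take a counter from one of the first two sums in (8), and let $\Xi$ be its value in round $s_n'-1$. Since $\chi=-c$ on $[9c^2,\infty)$, its contribution is at most $3c^3-c(\Xi-9c^2)^+$. As $F\ge0$, inequality (5) yields
$$\Xi\le(9+6M)c^2+o(1).$$
So every price computed from one of these counters is within $\sqrt{9+6M}\,c+o(1)$ of $\mu_j$. In the remaining case $\lambda_j^*=0$ and $0\le\lambda_{t,j}\le\mu_j\le c$. Letting $\varepsilon\to0$ proves the second claim. ∎

The last lemma shows that averaging recovers a multiplier.

**Lemma 6.** *Let $x^*\in S$. Suppose that, along a sequence of rounds $T\to\infty$,*
$$F(x^*,Y_T)=o(\tau_T),\qquad \frac1{\tau_T}\sum_{t<T}\gamma_tv(X_t)\to v(x^*),\qquad\langle\bar\lambda_T,g(x^*)\rangle\to0 .$$
*Then $\bar\lambda_T$ is bounded along this sequence, and each limit point $\lambda^*$ satisfies $(x^*,\lambda^*)\in\mathcal K$.*

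*Proof.* For $x\in\mathcal X$, the inequality $F(x,Y_T)\ge0$ gives
$$\langle Y_T,x-x^*\rangle\le F(x^*,Y_T)+\psi(x)-\psi(x^*)=o(\tau_T).$$
By (2), $Y_T/\tau_T=v(x^*)-A^T\bar\lambda_T+o(1)$. Thus $\langle v(x^*)-A^T\bar\lambda_T,x-x^*\rangle\le o(1)$. Taking $x=\bar x$ and using the third hypothesis bounds $-\langle\bar\lambda_T,g(\bar x)\rangle$, and hence $\bar\lambda_T$. Passing to a limit gives (3). ∎

## V. Convergence Analysis

### A. Convergence of Actions and Prices

**Theorem 7.** *Let Assumptions 1–3 hold and let $S=\mathrm{VS}(\mathcal Q,v)$ be nonempty. Suppose that $v$ is Lipschitz, or that (ii) or (iii) of Proposition 3 holds.*

1. *Under schedule (A), the iterates of Algorithm 1 satisfy $(X_t,\lambda_t)\to\mathcal K$ almost surely. In particular, $X_t\to S$.*
2. *The same holds under schedule (B) if $v$ is constant on $S$ (for example, if $S$ is a single point), or if $g<0$ on $S$.*

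Under the hypothesis of [3], Proposition 2 gives $g<0$ on $S$, and $\mathcal K$ is the stable set of $\tilde v$. Part 2 then gives the conclusion of [3] for every vanishing, non-summable step sequence.

*Proof.* It suffices to establish the following property.

> (∗) There are infinitely many restarts, and every sequence of restart times $T\to\infty$ has a subsequence along which $(X_T,\bar\lambda_T)$ converges to a point of $\mathcal K$.

Indeed, $\bar\lambda_T$ is the base price of the phase that begins at $T$. By Lemma 5, every sequence of phases then has a subsequence along which the largest distance of $(X_t,\lambda_t)$ from $\mathcal K$ within the phase tends to zero. Hence this distance tends to zero along all phases.

*Schedule (A).* Suppose some phase never ends. Apply Lemma 4(b) with a fixed large $s$ and let $t\to\infty$. Since $W(X_r,p)\ge\|g_r^+\|_1$, we obtain $\sum_ke_k<\infty$. The tolerance is a fixed positive number during the phase, so a restart must occur. This contradiction shows that there are infinitely many restarts.

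Now let $k$ run through blocks that end in a restart, and put $T=t_{k+1}$. Then $e_k\to0$. Let $\beta_k=1+\max_{p\in S}F(p,Y_{t_k})$. We have $F(p,y)=O(1+\|y\|_*)$ uniformly in $p$, so (2) gives
$$\beta_k=O(1+R_k\tau_{t_k})=o(\ell_k).$$
By Lemma 4(a), for large $k$ and all $p\in S$,
$$\sum_{r\in I_k}\gamma_r\big[W(X_r,p)-\langle\lambda_r,g(p)\rangle\big]\le\beta_k.\tag{9}$$

Fix $p\in S$. The rounds $s\in I_k$ with $\tau_s-\tau_{t_k}<\sqrt{\beta_k\ell_k}$ have total step size at least $\sqrt{\beta_k\ell_k}$. By (9), one of them, say $s_k$, satisfies $W(X_{s_k},p)\le\sqrt{\beta_k/\ell_k}$. Hence $X_{s_k}\to S$ and $\tau_{s_k}=o(\tau_T)$.

From any subsequence, extract a further one with $X_{s_k}\to x^*\in S$. Reciprocity and Lemma 4(a) give
$$\max_{s_k\le t\le T}F(x^*,Y_t)\to0 .$$
Thus $X_t\to x^*$ uniformly on $[s_k,T]$. Since $\tau_{s_k}=o(\tau_T)$, the first two hypotheses of Lemma 6 hold. The third follows from (9) with $p=x^*$:
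$$0\le-\tau_T\langle\bar\lambda_T,g(x^*)\rangle\le O(R_k\tau_{t_k})+\beta_k=o(\tau_T).$$
Lemma 6 now gives (∗).

*Schedule (B).* Every block ends in a restart. Sum Lemma 4(b) over the blocks with $R_k\ge C_1$, and use $R_k^3=o(\ell_k)$. For every $p\in S$ this gives
$$F(p,Y_{t_k})+\sum_{r<t_k}\gamma_r\big[W(X_r,p)-\langle\lambda_r,g(p)\rangle\big]=o(\tau_{t_k}).\tag{10}$$
In particular, the $\gamma$-weighted share of the rounds before $t_k$ spent outside any given neighborhood of $S$ tends to zero.

If $v$ is constant on $S$, then Lemma 6 applies to every $p\in S$. If $g<0$ on $S$, then (10) gives $\bar\lambda_{t_k}\to0$, and $\mathcal K=S\times\{0\}$. In both cases the base prices are bounded, and each of their limit points is a multiplier for every point of $S$. It remains to prove $X_{t_k}\to S$.

Put
$$a_k=\min_{p\in S}F(p,Y_{t_k}),\qquad a_k'=\min_{t\in I_k}\operatorname{dist}(X_t,S).$$
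Two implications hold along any subsequence of blocks.

- If $a_k\le1$, then $a_k'\to0$. Indeed, apply Lemma 4(b) at a minimizer $p_k$. For large $k$ it gives $\min_{t\in I_k}W(X_t,p_k)\le(MR_k^3+2)/\ell_k\to0$.
- If $a_k'\to0$, then $a_{k+1}\to0$. Indeed, every further subsequence has one along which the base prices converge and $X_{s_k}\to x^*\in S$ for some $s_k\in I_k$. Lemma 5 gives $X_{t_{k+1}}\to x^*$, and reciprocity applies.

By (10), $\liminf a_k'=0$, so $a_k\le1$ infinitely often. The two implications show that, for large $k$, $a_k\le1$ implies $a_{k+1}\le1$. Hence $a_k\le1$ eventually, and applying them once more gives $a_k\to0$. By (1), $X_{t_k}\to S$, which proves (∗). ∎

### B. Gradients That Are Not Lipschitz

If only the actions have to converge, continuity is enough.

**Proposition 8.** *Let Assumptions 1–3 hold and let $S\neq\emptyset$. Take blocks and caps as in schedule (B). For $t\in I_k$, set $\lambda_{t,j}=R_k$ if $g_{t,j}>0$, and $\lambda_{t,j}=0$ otherwise. Then $X_t\to S$ almost surely.*

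*Proof.* Fix $\varepsilon>0$. Consider the compact set of pairs $(x,p)\in\mathcal X\times S$ with $\operatorname{dist}(x,S)\ge\varepsilon$. On it, $\langle v(x),x-p\rangle$ is negative wherever $g(x)^+=0$. So there are $c,R>0$ with
$$\langle v(x),x-p\rangle-R\|g(x)^+\|_1\le-c$$
on the whole set.

Estimate (6) still holds within each block, as it used only the caps. Since $\ell_k\to\infty$, splitting into blocks gives $\mathcal E(s,t)\le o(1)(2+\tau_t-\tau_s)$ as $s\to\infty$. Suppose $s$ is large and $X_s,\dots,X_{t-1}$ all have distance at least $\varepsilon$ from $S$. Then (5) gives, for all $p\in S$,
$$F(p,Y_t)\le F(p,Y_s)-\tfrac c2(\tau_t-\tau_s)+o(1).$$
Every such excursion is therefore finite. Since $\|X_{t+1}-X_t\|\le\|Y_{t+1}-Y_t\|_*/K\to0$, late excursions begin within $2\varepsilon$ of $S$. Consequently
$$\limsup_t\min_{p\in S}F(p,Y_t)\le\sup\Big\{\min_{p\in S}F(p,y):\operatorname{dist}(\Phi(y),S)\le2\varepsilon\Big\}.$$
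The right side tends to zero with $\varepsilon$, by reciprocity and compactness. Now use (1). ∎

The growth of the prices in Proposition 8 cannot be avoided in general.

**Theorem 9.** *Let $\alpha\in(0,1)$. There is a three-player game with one shared constraint, together with regularizers and initial scores, with the following properties.*

1. *Assumptions 1 and 2 hold, $v$ is $\alpha$-Hölder, and $\mathrm{VS}(\mathcal Q,v)=\{0\}$.*
2. *Let the feedback be exact, and let $\gamma_t\in(0,1]$ satisfy $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. For every bounded sequence of prices $\lambda_t\ge0$, the iterates $X_t$ of (2) fail to converge to $0$.*

*Proof.* The regularizer we construct ties the load to an oscillating coordinate, and bounded prices cannot release it quickly enough.

*Step 1: the game.* Fix an odd $n$ with $n(1-\alpha)>2$, and a small $\delta\in(0,\frac12]$ with $4n^2\delta^{n-2}\le1$. Player 1 chooses $(q,w)\in[-\delta,\delta]^2$. Players 2 and 3 choose $z,z'\in[-\delta,\delta]$. The shared constraint is $q\le0$. Define
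$$f(q,z)=\begin{cases}q^\alpha z&\text{if }q\ge0,\\[2pt] \dfrac{|q|z}{z^2+|q|^{1-\alpha}}&\text{if }q<0.\end{cases}$$
Direct computation gives $|f|\le|q|^\alpha|z|$ and $|\partial_zf|\le1$, and also $|\partial_qf|\le|q|^{\alpha-1}$ for $q\neq0$. So $f$ is $\alpha$-Hölder. Moreover, $zf(q,z)$ is nonnegative, and it is nondecreasing in $|q|$ on each side of $q=0$.

Take the utilities
$$u_1=2q-(z+z')w-\frac{w^{n+1}}{n+1},\qquad u_2=\big(w+z'+f(q,z')\big)z-\frac{z^2}2-\frac{z^{n+1}}{n+1},$$
and obtain $u_3$ from $u_2$ by exchanging $z$ and $z'$. Each is concave in its player's action, and $v$ is $\alpha$-Hölder. Using $|\partial_zf|\le1$,
$$
\begin{aligned}
\langle v(x),x\rangle&=2q+zf(q,z')+z'f(q,z)-(z-z')^2-w^{n+1}-z^{n+1}-z'^{\,n+1}\\
&\le2q+zf(q,z)+z'f(q,z')-w^{n+1}-z^{n+1}-z'^{\,n+1}.
\end{aligned}
$$
We have $zf(q,z)<|q|$ for $q<0$, and $f(0,\cdot)=0$. So this expression is negative on $\mathcal Q\setminus\{0\}$, which proves the first assertion.

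*Step 2: the learners.* Players 2 and 3 use the regularizers $z^2/2$ and $z'^2/2$. Player 1 uses
$$\psi_1(q,w)=\tfrac12w^2+h(q-w^n),\qquad h(u)=|u|+\tfrac12u^2 .$$
This is the maximum of two smooth functions whose Hessians at the origin are the identity. It is therefore strongly convex on a neighborhood of the box when $\delta$ is small.

Write the scores as $(y^q,y^w,y^z,y^{z'})$. Choose any initial scores with $y_0^z=y_0^{z'}$ and $(y_0^w,y_0^z)\ne0$. By symmetry $z_t=z_t'$ for all $t$, and
$$
\begin{aligned}
y^q_{t+1}&=y_t^q+\gamma_t(2-\lambda_t),\\
y^w_{t+1}&=y_t^w-\gamma_t(2z_t+w_t^n),\\
y^z_{t+1}&=y_t^z+\gamma_t\big(w_t+f(q_t,z_t)-z_t^n\big).
\end{aligned}\tag{11}
$$

We claim that $(y_t^w,y_t^z)$ never vanishes. By optimality, $y_t^w-w_t+n\nu_tw_t^{n-1}$ lies in the normal cone of $[-\delta,\delta]$ at $w_t$, for some $\nu_t\in\partial h(q_t-w_t^n)\subset[-2,2]$. Thus $w_ty_t^w\ge w_t^2/2$, and similarly $z_ty_t^z\ge z_t^2$. If $(y^w_{t+1},y^z_{t+1})=0$, then (11) gives
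$$\tfrac12w_t^2+2z_t^2\le w_ty_t^w+2z_ty_t^z=\gamma_t\big(w_t^{n+1}+2z_t^{n+1}-2z_tf(q_t,z_t)\big)\le\tfrac14(w_t^2+2z_t^2).$$
Hence $w_t=z_t=0$, and then $(y_t^w,y_t^z)=0$ by (11). The claim follows by induction.

*Step 3: an energy inequality.* Suppose that $(\lambda_t)$ is bounded and $X_t\to0$. For large $t$ the actions are interior, so
$$y_t^q\in\partial h(q_t-w_t^n),\qquad y_t^w=w_t-ny_t^qw_t^{n-1},\qquad y_t^z=z_t.$$
In particular $\limsup|y_t^q|\le1$, and
$$y_t^q>-1\ \Rightarrow\ q_t\ge w_t^n,\qquad\quad y_t^q<1\ \Rightarrow\ q_t\le w_t^n.\tag{12}$$
Define
$$E_t=z_t^2+\max_{|w|\le\delta}\big\{y_t^ww+y_t^qw^n-\tfrac12w^2\big\}.$$
For large $t$ the maximand is concave and is stationary at $w_t$. So $E_t=(1+o(1))(z_t^2+w_t^2/2)$, which is positive and tends to zero. Using $w_t$ as a candidate in the maximum for $E_{t+1}$, we obtain from (11)
$$E_{t+1}-E_t\ge\gamma_t\big[(2-\lambda_t)w_t^n+2z_tf(q_t,z_t)-w_t^{n+1}-2z_t^{n+1}\big].\tag{13}$$

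*Step 4: one revolution.* The nonzero complex numbers $\zeta_t=y_t^w+i\sqrt2\,z_t$ satisfy
$$\zeta_{t+1}=\big(1+i\sqrt2\,\gamma_t+o(\gamma_t)\big)\zeta_t .$$
Let $T_m$ be the first round at which the accumulated argument of $\zeta_t$ reaches $2\pi m$, and let $\rho_m=|\zeta_{T_m}|\to0$. Parametrize the rounds from $T_m$ to $T_{m+1}$ by $s=\tau_t-\tau_{T_m}$, holding the actions constant between rounds. The lengths of these intervals tend to $P=\sqrt2\,\pi$, and we rescale them to $[0,P]$. Uniformly in $s$,
$$w/\rho_m\to\cos(\sqrt2s),\qquad z/\rho_m\to\sin(\sqrt2s)/\sqrt2 .$$

Since $E_t$ is positive and tends to zero, $E_{T_{m+1}}\le E_{T_m}$ for infinitely many $m$. The prices are bounded, so the linear interpolants of $y^q$ are uniformly Lipschitz. Along a subsequence of these $m$, they converge uniformly to a Lipschitz function $\sigma:[0,P]\to[-1,1]$, and their derivatives converge weakly to $\dot\sigma$. As prices are nonnegative, $\dot\sigma\le2$ almost everywhere.

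Put $\varphi(s)=\cos^n(\sqrt2s)$. Sum (13) over the revolution, divide by $\rho_m^n$, and apply Fatou's lemma to the nonnegative term $2zf$. This gives
$$0\ge\int_0^P\dot\sigma\varphi\,ds+\int_0^P\Theta\,ds,\qquad\Theta=\liminf_m\frac{2zf(q,z)}{\rho_m^n}\ge0.\tag{14}$$

On the relatively open set $\{\sigma>-1,\ \varphi>0\}$, (12) eventually gives $zf(q,z)\ge w^{n\alpha}z^2$. Since $n\alpha+2<n$, we have $\Theta=\infty$ almost everywhere on this set. By (14) the set is empty. Hence $\sigma=-1$ wherever $\varphi>0$, and in particular $\sigma(0)=\sigma(P)=-1$.

By continuity, the set $\Omega=\{\sigma<1,\ \varphi<0\}$ has positive measure. On $\Omega$, (12) eventually gives
$$zf(q,z)\ge\frac{|w|^nz^2}{z^2+|w|^{n(1-\alpha)}}.$$
Since $n(1-\alpha)>2$, it follows that $\Theta\ge2|\varphi|$ almost everywhere on $\Omega$.

Almost everywhere outside $\Omega$ we have $\sigma=\pm1$, and so $\dot\sigma=0$. Thus (14) yields
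$$0\ge\int_\Omega(2-\dot\sigma)|\varphi|\,ds .$$
This forces $\dot\sigma=2$ almost everywhere on $\Omega$. Then $\sigma(P)-\sigma(0)=2|\Omega|>0$, a contradiction. ∎

## VI. Discussions and Outlooks

Variational stability on the feasible set is enough for prices to lead mirror ascent learners to a generalized Nash equilibrium. With Lipschitz gradients the prices can also be made to approach the equilibrium multipliers. No Hölder condition with exponent below one guarantees this, or even bounded prices, for any price rule.

Our results are asymptotic, and rates would require a quantitative form of stability. For steps that are not square summable, Theorem 7 leaves one case open: a continuum of equilibria on which $v$ varies and some constraint is active. It would also be interesting to treat curved action sets and nonlinear shared constraints, where Hoffman's bound is no longer available.
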